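# How many observations does white noise analysis need? Nearly matching minimax bounds for standardized data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Channel capacity; dimension reduction; Fisher information matrix; minimax rate; non-Gaussian component analysis; white noise matrix.

*MSC 2020:* Primary 62H25; secondary 62C20, 62B10.

*Abstract:* Hui & Lindsay (2010) and Lindsay & Yao (2012) reduce dimension by discarding the directions that are normal and independent of all others. These directions are identified by the standardized Fisher information matrix $W$ of the data, smoothed at a fixed bandwidth $h$. We determine how well they can be estimated. Suppose that $n$ independent observations in $d$ dimensions have mean zero and identity covariance, and that $h^2(W-I)$ has rank at most $m$, with nonzero eigenvalues at least a fixed $\gamma\in(0,1)$. With no further assumption, the minimax error for the white noise subspace is $\min\{1,\sqrt{d/n}\,(1+N/n)\}$, where $N=\{1+1/(\gamma h^2)\}^{m/2}$, up to a factor that is subexponential in $m$ and free of $n$ and $d$. The estimator is a single eigenanalysis when $m=d$, and otherwise needs an exhaustive search. For $m=d$, exponentially many observations suffice for uniform consistency of the subspace, but not of $W$ itself.

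## 1. INTRODUCTION

Let $X$ be a random vector in $\mathbb R^d$ with mean zero and identity covariance, whose distribution is otherwise unknown. Add independent normal noise of standard deviation $h$ to each coordinate, and let $W$ be the standardized Fisher information matrix of the result. This is the white noise matrix of Hui & Lindsay (2010). Its eigenvectors with eigenvalue one span the white noise subspace, on which $X$ is normal and independent of its remaining coordinates. Our purpose is to find how accurately this subspace can be estimated when the only assumptions concern the spectrum of $W$.

The question is basic to the method. Lindsay & Yao (2012) emphasized that the subspace is the same at every bandwidth, so that consistency does not require $h\to0$. This raises the hope that white noise analysis escapes the difficulties of density estimation in many dimensions. They left its behaviour for large $d$ open. The obstacle is that a coordinate can be normal and still be informative, through its dependence on the others.

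The same model is known as non-Gaussian component analysis (Blanchard et al., 2006). Vempala & Xiao (2011), Tan & Vershynin (2018) and Goyal & Shetty (2019) gave efficient algorithms under conditions on higher moments. Dudeja & Hsu (2024) studied statistical and computational limits for a single non-Gaussian direction. Hofmeyr (2026) estimated informative projections by nearest neighbours. To our knowledge, no matching bounds are available when the non-Gaussian part is arbitrary and its dimension can grow.

Suppose that $h^2(W-I)$ has rank at most $m$, and that its nonzero eigenvalues are at least $\gamma$. For fixed $h>0$ and $\gamma\in(0,1)$, we show that the minimax error is the smaller of one and

$$
\rho=\sqrt{\frac dn}\left(1+\frac Nn\right),\qquad N=\left(1+\frac1{\gamma h^2}\right)^{m/2},\tag{1}
$$

up to a factor $\exp\{O(\sqrt{m\log 2m})\}$. Up to such a factor, the sample size needed for a fixed small error is therefore

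$$
d+d^{1/3}\left(1+\frac1{\gamma h^2}\right)^{m/3}.
$$

To illustrate, take $h=1$ and $\gamma=1/2$. The expression becomes $d+d^{1/3}3^{m/3}$. It is of order $d$ until $m$ reaches $2\log_3d$, and then each further informative direction multiplies it by $3^{1/3}$. The error falls at the unusual speed $n^{-3/2}$ until $n$ reaches $N$, and as $n^{-1/2}$ afterwards.

The explanation is that smoothed data behave like a one-way layout with $N$ cells, where $\log N$ is the capacity of a Gaussian channel. The subspace can be read from the few cells that contain two observations, long before most cells contain any.

Several ingredients come from earlier work.

- The use of Stein's identity to produce vectors in the non-Gaussian subspace is due to Blanchard et al. (2006).
- Our random cells adapt channel simulation (Bennett et al., 2002; Cuff, 2013). Pairing within cells recalls sliced inverse regression with two points per slice (Hsing & Carroll, 1992).
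- Goldfeld et al. (2020) used codes to prove an exponential lower bound for estimating smoothed entropy.
- The power $2/3$ of the number of cells, and the device of hiding light cells among heavy ones, come from discrete two-sample testing (Valiant, 2011; Batu et al., 2013; Chan et al., 2014). The factor $d^{1/3}$ parallels the dependence on the confidence level in Diakonikolas et al. (2021).

Section 2 states the results. Section 3 shows that about $N$ cells retain information in every non-Gaussian direction, and Section 4 turns this into an estimator. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. WHITE NOISE SUBSPACE

### 2.1. The Model

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\Pi_E$ for the projection onto a subspace $E$, and $\phi_h$ for the $N(0,h^2I)$ density. Matrix inequalities refer to the positive semidefinite order. The letters $c$ and $C$ denote positive constants that depend only on $h$ and $\gamma$, and may change from line to line.

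Put $s_m=\sqrt{m\log 2m}$, so that $\log 2m\le s_m\le m$. We use the inequalities of Laurent & Massart (2000): for $z>0$,

$$
P(\chi_m^2\le m-2\sqrt{mz})\le e^{-z},\qquad P(\chi_m^2\ge m+2\sqrt{mz}+2z)\le e^{-z}.\tag{2}
$$

Call $X$ *standardized* if $\mathrm EX=0$ and $\operatorname{var}X=I$. It need not have a density. Let $X^*=X+hZ$, where $Z$ is standard normal and independent of $X$. Let $f^*$ be the density of $X^*$ and $U=\nabla\log f^*$ its score. The white noise matrix is

$$
W=(1+h^2)\,\mathrm E\{U(X^*)U(X^*)^{\mathrm T}\}.
$$

Differentiating the convolution gives the familiar formulas

$$
U(y)=-h^{-1}\mathrm E(Z\mid X^*=y),\qquad \operatorname{var}(X\mid X^*=y)=h^2\nabla\,\mathrm E(X\mid X^*=y).
$$

Set $\kappa=1+h^{-2}$ and $R^*=X-Z/h=\kappa X-X^*/h^2$. Then $\operatorname{var}R^*=\kappa I$, and

$$
\lambda(y):=\mathrm E(R^*\mid X^*=y)=y+(1+h^2)U(y)
$$

is a multiple of the normality lack of fit score of Lindsay & Yao (2012). With $M=\mathrm E\operatorname{var}(X\mid X^*)$, we obtain

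$$
\Lambda:=h^2(W-I)=\kappa^{-1}\mathrm E\{\lambda(X^*)\lambda(X^*)^{\mathrm T}\}=I-\kappa M,\tag{3}
$$

$$
\operatorname{var}(R^*\mid X^*=y)=\kappa\{I+h^2\nabla\lambda(y)\}.\tag{4}
$$

Thus $0\le\Lambda\le I$. The best linear predictor of $X$ from $X^*$ has error matrix $\kappa^{-1}I$, so $\Lambda$ is the fraction of that error which nonlinear prediction removes.

Let $V$ be the range of $\Lambda$. By (3), $\lambda$ takes its values in $V$, so $f^*$ is a density on $V$ times a normal density on $V^\perp$. Dividing characteristic functions shows that $\Pi_{V^\perp}X$ is standard normal and independent of $\Pi_VX$. Conversely, every white noise direction lies in the null space of $\Lambda$. Hence $V^\perp$ is the white noise subspace.

**Definition 2.1.** *Fix $h>0$ and $\gamma\in(0,1)$. The model $\mathcal P(d,m)$ consists of all standardized distributions on $\mathbb R^d$ for which $\dim V\le m$ and $\Lambda\ge\gamma\Pi_V$.*

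### 2.2. The Minimax Error

Let $e(n,d,m)$ be the infimum of those $\epsilon$ for which some estimator $\hat V$, based on $n$ independent observations and possibly randomized, satisfies

$$
P(\|\Pi_{\hat V}-\Pi_V\|\le\epsilon)\ge0.9\quad\text{for every }P\in\mathcal P(d,m).
$$

An error below one implies that $\hat V$ has the correct dimension.

**Theorem 2.1.** *Fix $h>0$ and $\gamma\in(0,1)$, and define $N$ and $\rho$ by (1). There is a constant $C=C(h,\gamma)$ such that, with $\omega=e^{Cs_m}$, for all $d\ge2$, $1\le m\le d$ and $n\ge1$,*

$$
\min\left\{\frac1{10},\frac\rho\omega\right\}\le e(n,d,m)\le Cm^5\sqrt{\frac dn}\left(1+\frac{\omega N}n\right).\tag{5}
$$

*In particular, for fixed $\epsilon\in(0,1/10)$, the least sample size that gives error $\epsilon$ is $(d+d^{1/3}N^{2/3})e^{O(s_m)}$. It is polynomial in $d$ if and only if $m=O(\log d)$.*

The matrix that defines the subspace is harder to estimate than the subspace.

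**Theorem 2.2.** *Fix $h>0$, $\gamma\in(0,1)$ and $a\in(0,1/2)$. There is an $\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$ and all sufficiently large $d$, an estimator that satisfies $P(\|\hat\Lambda-\Lambda\|\le\epsilon)\ge0.9$ throughout $\mathcal P(d,d)$ needs more than $\epsilon^{-ad}$ observations.*

Thus no sample size of the form $e^{O(d)}$ gives a uniformly consistent estimator of $W$. By Theorem 2.1, the sample size $\{1+1/(\gamma h^2)\}^{d/3+o(d)}$ gives one of $V$.

## 3. GROUPED SCORE ANOVA

In this section and the next, $X$ has a distribution in $\mathcal P(d,m)$. A *frame* is a $d\times m$ matrix with orthonormal columns. Fix a frame $A_0$ whose range contains $V$, taking $A_0=I$ if $m=d$. It is used only in the proofs.

### 3.1. The Between-Cell Information

Let $a_1,\dots,a_K$ be smooth positive functions on $\mathbb R^m$, with bounded gradients and sum less than one. Given a frame $A$, assign $X$ to cell $G=j$ with probability $a_j(A^{\mathrm T}X)$. With the remaining probability, discard it and set $G=0$. Define

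$$
R=X-A\nabla\log a_G(A^{\mathrm T}X)\ \text{ if }G\ne0,\qquad R=0\ \text{ if }G=0.
$$

Write $p_j=P(G=j)$ and $\mu_j=\mathrm E(R\mid G=j)$. The *between-cell information* is

$$
B_A=\sum_{j=1}^Kp_j\mu_j\mu_j^{\mathrm T}.
$$

When $X$ has a regular density $f$, integration by parts shows that, for $j\ge1$, $\mu_j$ is the cell mean of the lack of fit score $X+\nabla\log f(X)$. This explains the name.

**Proposition 3.1.** *For every frame $A$, each $\mu_j$ belongs to $V$.*

*Proof.* For $j\ge1$,

$$
p_j\mu_j=\mathrm E\{Xa_j(A^{\mathrm T}X)-A\nabla a_j(A^{\mathrm T}X)\}.\tag{6}
$$

If $u\perp V$ is a unit vector, then $u^{\mathrm T}X$ is standard normal and independent of the orthogonal coordinates. Stein's identity in that coordinate gives $u^{\mathrm T}\mu_j=0$. ■

So no choice of cells creates a false direction. We must find a small number of cells that lose no true direction.

### 3.2. Localizing the Lack of Fit

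Put $T=A_0^{\mathrm T}X$, $T^*=A_0^{\mathrm T}X^*$ and $V_0=A_0^{\mathrm T}V$. The omitted coordinates are white noise, so the matrix (3) for $T$ is $A_0^{\mathrm T}\Lambda A_0\ge\gamma\Pi_{V_0}$. For the rest of this section, $\lambda$, $U$, $R^*$ and $Z$ refer to $T$.

Let $D$ be the ball in $\mathbb R^m$ centred at zero with radius $r$, where

$$
r^2=m(h^2+1/\gamma)+C_1s_m.
$$

**Proposition 3.2.** *If $C_1$ is large enough, then*

$$
\mathrm E\{\lambda(T^*)\lambda(T^*)^{\mathrm T}1_D(T^*)\}\ge cm^{-1}\Pi_{V_0}.
$$

*Moreover, $|\lambda(y)|\le C\sqrt m$ for $y\in D$.*

*Proof.* Let $\eta=\gamma/(4\sqrt m)$. By Markov's inequality, with probability at least $1-\gamma+2\eta$,

$$
|T|^2\le\frac m{\gamma-2\eta}\le\frac{m+\sqrt m}\gamma .
$$

Given such a $T$, the normal tail bound and (2) give $2hT^{\mathrm T}Z+h^2(|Z|^2-m)\le Cs_m$, except with probability $\eta$. Hence $P(|T^*|\le r-1)\ge1-\gamma+\eta$ for large $C_1$.

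Let $\zeta$ be a 1-Lipschitz function with values in $[0,1]$, equal to one for $|y|\le r-1$ and zero outside $D$. Take a unit vector $v\in V_0$ and put $g=v^{\mathrm T}\lambda$. By (3) and (4),

$$
1-\gamma\ge\kappa^{-1}\mathrm E\{\zeta^2\operatorname{var}(v^{\mathrm T}R^*\mid T^*)\}=\mathrm E\zeta^2+h^2\mathrm E(\zeta^2\partial_vg).
$$

Now integrate by parts, and use $\mathrm E(v^{\mathrm T}U)^2\le h^{-2}$:

$$
\eta\le h^2\mathrm E\{\zeta g\,(2\partial_v\zeta+\zeta v^{\mathrm T}U)\}\le(2h^2+h)\{\mathrm E(\zeta^2g^2)\}^{1/2}.
$$

Since $\lambda$ takes values in $V_0$, the first assertion follows.

Conditioning on $T^*=y$ reweights the distribution of $|T-y|$ by a decreasing function, and so cannot raise its mean. Thus $|U(y)|\le h^{-2}\mathrm E|T-y|\le h^{-2}(\sqrt m+r)$ on $D$. This gives the second assertion. ■

The gap $\gamma$ enters the exponent through the radius $r$. The same effect makes Gaussian capacity depend on the error probability under an average power constraint (Polyanskiy, 2010). The volume of $D$ satisfies $|D|\le(2\pi er^2/m)^{m/2}$, so

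$$
|D|\,\phi_h(z)\le Ne^{Cs_m}\exp\{(m-|z|^2/h^2)/2\}.\tag{7}
$$

### 3.3. Random Cells

Draw centres $y_1,\dots,y_K$ independently and uniformly from $D$, independently of the data. For $\tau\in(0,1]$, define

$$
w_j(x)=\frac{\tau|D|}K\,\phi_h(y_j-x),\qquad a_j(x)=\frac{w_j(x)}{1+\sum_lw_l(x)}.\tag{8}
$$

With $z_j=(y_j-x)/h^2$ and $\bar z=\sum_ja_jz_j$, we have $\nabla\log a_j=z_j-\bar z$.

The *sub-Gaussian norm* of a variable $\xi$ is the infimum of those $b>0$ with $\mathrm E\exp(\xi^2/b^2)\le2$.

**Proposition 3.3.** *The following bounds hold for all centres in $D$, with constants free of $\tau$ and $K$.*

*(a) For every $x$, we have $|\bar z|\le C\sqrt m$, $\sum_j|\nabla a_j|\le C\sqrt m$ and $\sum_j\|\nabla^2a_j\|\le Cm$.*

*(b) For every frame $A$ and unit vector $u\perp V$, the variables $|A^{\mathrm T}R|$ and $u^{\mathrm T}R$ have sub-Gaussian norm at most $C\sqrt m$.*

*(c) If $\|A-A_0\|\le1/2$, the same is true of $|\Pi_VR|$.*

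*Proof.* Given $A^{\mathrm T}X=x$, let $\Delta=|y_G-x|$ if $G\ne0$, and $\Delta=0$ otherwise. Since $a_j\le w_j$, (7) gives

$$
\mathrm E\{e^{\Delta^2/(2h^2)}\mid x\}\le1+|D|\phi_h(0)\le e^{Cm}.
$$

By Jensen's inequality, $\Delta$ has sub-Gaussian norm at most $C\sqrt m$, for every $x$. In particular $\sum_ja_j|z_j|^2\le Cm$. Part (a) now follows from $\nabla a_j=a_j(z_j-\bar z)$ and

$$
\nabla^2a_j=a_j\{(z_j-\bar z)(z_j-\bar z)^{\mathrm T}-h^{-2}I-\nabla\bar z\},\qquad \nabla\bar z=\sum_la_l\{z_l(z_l-\bar z)^{\mathrm T}-h^{-2}I\}.
$$

When $G\ne0$, we have $|A^{\mathrm T}X|\le r+\Delta$ and $|\nabla\log a_G|\le\Delta/h^2+C\sqrt m$. Since $u^{\mathrm T}X$ is standard normal, this proves (b).

For (c), note that

$$
|A^{\mathrm T}v|\ge|v|/2\quad\text{for }v\in V.\tag{9}
$$

Hence $|\Pi_VX|\le2|A^{\mathrm T}X|+2|A^{\mathrm T}\Pi_{V^\perp}X|$. The last vector is normal in $\mathbb R^m$ with covariance at most $I$, so the preceding bounds give (c). ■

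We now show that little more than $N$ cells are enough, whatever the distribution.

**Proposition 3.4.** *There are constants $c_1,C_2,c_2$ such that the following holds for $\tau=c_1m^{-2}$ and $K=\lceil Ne^{C_2s_m}\rceil$. With probability at least $0.97$ over the centres,*

$$
B_A\ge cm^{-3}\Pi_V\quad\text{for every frame with }\|A-A_0\|\le c_2m^{-5}.
$$

*Proof.* Let $\lambda_j=\lambda(y_j)$. For a unit vector $v\in V$, put $v_0=A_0^{\mathrm T}v$ and $g_j=v_0^{\mathrm T}\lambda_j$. The inequality $x^2\ge2gx-g^2$ and (6) give

$$
v^{\mathrm T}B_Av\ge Q_A(v):=\sum_j\mathrm E\{a_j(A^{\mathrm T}X)(2g_jv^{\mathrm T}X-g_j^2)-2g_jv^{\mathrm T}A\nabla a_j(A^{\mathrm T}X)\}.
$$

We have $|g_j|\le C\sqrt m$ and $\mathrm E|(A-A_0)^{\mathrm T}X|^2\le m\|A-A_0\|^2$. Proposition 3.3(a) therefore yields

$$
|Q_A(v)-Q_{A_0}(v)|\le Cm^2\|A-A_0\|.\tag{10}
$$

It remains to treat $A_0$. With $b=x-(y-x)/h^2$, define

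$$
F(x,y)=b\lambda(y)^{\mathrm T}+\lambda(y)b^{\mathrm T}-\lambda(y)\lambda(y)^{\mathrm T},
$$

and put

$$
S(x)=\sum_ja_j\{F(x,y_j)+\bar z\lambda_j^{\mathrm T}+\lambda_j\bar z^{\mathrm T}\},\qquad S_0(x)=\tau\int_D\phi_h(y-x)F(x,y)\,\mathrm dy.
$$

Then $Q_{A_0}(v)=v_0^{\mathrm T}\{\mathrm ES(T)\}v_0$. Since $\mathrm E\{F(T,T^*)\mid T^*\}=\lambda\lambda^{\mathrm T}$, Proposition 3.2 gives

$$
\mathrm ES_0(T)\ge c\tau m^{-1}\Pi_{V_0}.\tag{11}
$$

Let $\mathrm E_y$ denote expectation over the centres. We claim that, for every $x$,

$$
\mathrm E_y\|S(x)-S_0(x)\|_F\le Cm\tau^2,\tag{12}
$$

with $C$ free of $c_1$, provided that $C_2$ is large in terms of $c_1$.

Call $y$ *typical* if $|y-x|^2/h^2\ge m-2\sqrt{2m\log(1/\tau)}$. By (2), the other points have mass at most $\tau^2$ under $\phi_h(\cdot-x)$. By (7), we can choose $C_2$ so that $w_j\le\tau^3$ whenever $y_j$ is typical. Put $H_j=m+|y_j-x|^2$, so that $\|F(x,y_j)\|_F\le CH_j$. The identity

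$$
\mathrm E_y\sum_jw_j\psi(y_j)=\tau\int_D\phi_h(y-x)\psi(y)\,\mathrm dy
$$

gives $\mathrm E_y\sum_jw_jH_j^i\le C\tau m^i$ for $i=0,1,2$. There are three errors to bound.

*Atypical centres.* Their terms in $S$ have total norm at most $C\sum_{\rm atyp}w_jH_j$. By the Cauchy–Schwarz inequality, this has expectation at most $Cm\tau^2$. The atypical part of the integral $S_0$ has the same bound.

*Normalization.* We have $0\le w_j-a_j\le w_j\sum_lw_l$ and $\sqrt m\,|\bar z|\le C\sum_lw_lH_l$. Replacing each typical term of $S$ by $w_jF(x,y_j)$ therefore costs at most

$$
C\sum_{j\ \rm typ}\ \sum_lw_jw_l(H_j+H_l).
$$

By independence, the terms with $l\ne j$ have total expectation at most $Cm\tau^2$. Those with $l=j$ contribute at most $Cm\tau^4$.

*Sampling of the centres.* The mean of $\sum_{\rm typ}w_jF(x,y_j)$ is the typical part of $S_0$. Its mean squared deviation is at most $C\,\mathrm E_y\sum_{\rm typ}w_j^2H_j^2\le Cm^2\tau^4$.

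These three bounds prove (12). Average over $x=T$ and apply Markov's inequality. With probability at least $0.97$,

$$
\|\mathrm ES(T)-\mathrm ES_0(T)\|\le Cm\tau^2=Cc_1\tau/m.
$$

For small $c_1$, this is at most half the coefficient in (11). Then $Q_{A_0}(v)\ge cm^{-3}$ for all unit $v\in V$. Choose $c_2\le1/2$ small enough for (10) to preserve half of this bound. Proposition 3.1 completes the proof. ■

## 4. ESTIMATION OF WHITE NOISE SUBSPACE

### 4.1. Step 1: Pairing Within Cells

Draw the centres once, with $\tau$ and $K$ as in Proposition 3.4. For a given frame $A$, assign $X_1,\dots,X_n$ independently to cells and compute $R_1,\dots,R_n$. Within each cell $j\ge1$, form disjoint pairs in order of index, leaving out at most one observation. Define

$$
\hat B_A=\frac12\sum_{\text{pairs }(i,i')}(R_iR_{i'}^{\mathrm T}+R_{i'}R_i^{\mathrm T}).
$$

Given the centres and the cell labels, the $R_i$ are independent. If cell $j$ holds $n_j$ observations, the conditional mean of $\hat B_A$ is

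$$
\tilde B_A=\sum_j\lfloor n_j/2\rfloor\mu_j\mu_j^{\mathrm T}.
$$

By Proposition 3.1, this matrix vanishes on $V^\perp$, however sparse the cells are.

**Proposition 4.1.** *Fix the centres. If $u^{\mathrm T}R$ and $v^{\mathrm T}R$ have sub-Gaussian norms at most $C\sqrt m$, then for all $z>0$,*

$$
P\{|u^{\mathrm T}(\hat B_A-\tilde B_A)v|>C'm(\sqrt{nz}+z)\}\le2e^{-z}.
$$

*Proof.* Let $\xi_i=|u^{\mathrm T}R_i|+|v^{\mathrm T}R_i|$. The contribution of a pair is at most $\xi_i\xi_{i'}$ in absolute value. Given the labels, these contributions are independent. Conditional symmetrization by random signs gives

$$
\mathrm E\exp\{\theta u^{\mathrm T}(\hat B_A-\tilde B_A)v\}\le\mathrm E\prod_{\rm pairs}\cosh(2\theta\xi_i\xi_{i'})\le\mathrm E\prod_{i=1}^n\cosh(2\theta\xi_i^2).
$$

The last product does not involve the pairing, and its factors are independent. Since $\cosh x\le1+x^2e^{|x|}$, its expectation is at most $\exp(Cnm^2\theta^2)$ for $|\theta|\le c/m$. Chernoff's bound gives the result. ■

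### 4.2. Step 2: Eigenanalysis

Let $\mathcal A$ be a $c_2m^{-5}$-net of the frames in operator norm. By a volume argument, we can take $\log|\mathcal A|\le Cds_m^2$. If $m=d$, take $\mathcal A=\{I\}$ instead. Put $t=C_3m^2\sqrt{nd}$, and call a subspace $E$ *admissible* if

$$
\|A^{\mathrm T}\hat B_A(I-\Pi_E)\|\le t\quad\text{for every }A\in\mathcal A.
$$

The estimator $\hat V$ is a measurably chosen admissible subspace of least dimension. When $m=d$, we take the span of the eigenvectors of $\hat B_I$ whose eigenvalues exceed $t$ in absolute value.

**Proposition 4.2.** *If $C_3$ is large enough, $\hat V$ attains the upper bound in (5).*

*Proof.* We may assume $n\ge dm^2$, since otherwise the bound exceeds one. Fix $A_*\in\mathcal A$ within $c_2m^{-5}$ of $A_0$. Condition on centres for which the conclusion of Proposition 3.4 holds.

Apply Proposition 4.1 with $z=Cds_m^2$. Take a union bound over $\mathcal A$ and over $1/4$-nets of the unit spheres of $V^\perp$, $\mathbb R^m$ and $\mathbb R^d$, each of size at most $9^d$. By Proposition 3.3(b) and (c), with probability at least $0.97$,

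$$
\max_{A\in\mathcal A}\|A^{\mathrm T}\hat B_A\Pi_{V^\perp}\|\le t,\qquad\|\hat B_{A_*}-\tilde B_{A_*}\|\le t.\tag{13}
$$

From now on, $p_j$ and $\mu_j$ refer to $A_*$. Let $\bar B=\mathrm E\tilde B_{A_*}$. By Jensen's inequality,

$$
\sum_jp_j|\mu_j|^4\le\mathrm E|\Pi_VR|^4\le Cm^2.\tag{14}
$$

Changing one label from $j$ to $l$ changes $\tilde B_{A_*}$ by at most $|\mu_j|^2+|\mu_l|^2$ in Frobenius norm. The Efron–Stein inequality gives $\mathrm E\|\tilde B_{A_*}-\bar B\|_F^2\le Cnm^2$. Hence $\|\tilde B_{A_*}-\bar B\|\le t$ with probability at least $0.97$.

To bound $\bar B$ from below, observe that

$$
\mathrm E\lfloor n_j/2\rfloor\ge\tfrac13\mathrm E(n_j1\{n_j\ge2\})=\tfrac13np_j\{1-(1-p_j)^{n-1}\}\ge c\,np_j\min(1,np_j).\tag{15}
$$

By (14), the cells with $p_j<\beta/K$ contribute at most $Cm\sqrt\beta$ to $B_{A_*}$ in norm. If $\beta$ is a small multiple of $m^{-8}$, this is at most half the bound of Proposition 3.4. Applying (15) to the other cells gives

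$$
\bar B\ge\delta_n\Pi_V,\qquad\delta_n=cm^{-3}n\min(1,n\beta/K).
$$

The three events above hold together with probability at least $0.91$. In that case $V$ is admissible by (13), so $\dim\hat V\le\dim V$. The range of $\bar B$ is $V$, so (9) shows that every unit vector $u\perp\hat V$ satisfies

$$
t\ge|A_*^{\mathrm T}\hat B_{A_*}u|\ge|A_*^{\mathrm T}\bar Bu|-2t\ge\tfrac12\delta_n|\Pi_Vu|-2t.
$$

Thus $\|\Pi_V\Pi_{\hat V^\perp}\|\le6t/\delta_n$. If $6t/\delta_n<1$, then $V\cap\hat V^\perp=\{0\}$, so the dimensions agree and $\|\Pi_{\hat V}-\Pi_V\|=\|\Pi_V\Pi_{\hat V^\perp}\|$. In either case,

$$
\|\Pi_{\hat V}-\Pi_V\|\le\frac{6t}{\delta_n}\le Cm^5\sqrt{\frac dn}\left(1+\frac K{n\beta}\right).
$$

Finally, $K/\beta\le Ne^{Cs_m}$. ■

**Remark 4.1.** *In (15), a sparse cell has weight of order $(np_j)^2$, and a crowded cell has weight of order $np_j$. Pairing therefore acts like the density square transformation of Hui & Lindsay (2010) where the data are sparse, and like ordinary Fisher information where they are dense.*

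## 5. LOWER BOUNDS

### 5.1. Three Tools

Write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^q$. For a unit vector $u\in\mathbb R^q$, put $V_u=\mathbb R^k\oplus\operatorname{span}(u)$. If $\alpha$ is the angle between $u$ and $u'$, then $\|\Pi_{V_u}-\Pi_{V_{u'}}\|=\sin\alpha$. The first tool is a form of Fano's inequality, in which KL denotes Kullback–Leibler divergence.

**Proposition 5.1.** *Let $q\ge2$. Suppose the data have distributions $\mathbb Q_u$ with $\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})\le\mathcal I\sin^2\alpha$ for all $u,u'$. Put $\epsilon=\min\{1/2,c_0\sqrt{q/\mathcal I}\}$, where $c_0$ is a small absolute constant. Then no estimator satisfies $\mathbb Q_u(\|\Pi_{\hat V}-\Pi_{V_u}\|\le\epsilon/5)\ge2/3$ for all $u$.*

*Proof.* Choose $2^{q-1}$ points $x_i$ in the unit ball of $\mathbb R^{q-1}$, at mutual distances at least $1/2$. Set $u_i=(\sqrt{1-\epsilon^2|x_i|^2},\epsilon x_i)$ and $u_0=(1,0,\dots,0)$. For $i\ne j$, both nonzero, the angle between $u_i$ and $u_j$ has sine at least $(\epsilon/2)\cos(\pi/6)>2\epsilon/5$. The corresponding success events are thus disjoint, and their average probability under $\mathbb Q_{u_0}$ is at most $2^{1-q}$.

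If the estimator existed, data processing and convexity would give

$$
\mathcal I\epsilon^2\ge\mathrm{KL}\{\mathrm{Bernoulli}(2/3),\mathrm{Bernoulli}(2^{1-q})\}.
$$

The right side is at least an absolute constant times $q$, a contradiction for small $c_0$. ■

We will combine this with the normal formula

$$
\mathrm{KL}\{N(0,I+\beta uu^{\mathrm T}),N(0,I+\beta u'u'^{\mathrm T})\}=\frac{\beta^2\sin^2\alpha}{2(1+\beta)},\qquad\beta>-1.\tag{16}
$$

The second tool makes a distribution exactly standardized. Write $M(P)=\mathrm E\operatorname{var}(X\mid X^*)$ when $X$ has distribution $P$, whether or not it is standardized.

**Proposition 5.2.** *Let $P$ have mean zero and covariance $\Sigma\le I$. Then*

$$
P_\theta=(1-\theta)P+\theta N\{0,\Sigma+(I-\Sigma)/\theta\}
$$

*is standardized for $\theta\in(0,1)$, and $M(P_\theta)\to M(P)$ as $\theta\to0$.*

*Proof.* The first claim is immediate. Revealing the mixture component gives $M(P_\theta)\ge(1-\theta)M(P)$. For the other direction, note that $M=h^2\mathrm E\operatorname{var}(Z\mid X^*)$. Given $v$, choose a bounded function of $X^*$ that predicts $v^{\mathrm T}Z$ nearly optimally under $P$. Its mean squared error under $P_\theta$ tends to that under $P$. ■

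The third tool is the random coding argument of Shannon (1957), with signs and a zero word added.

**Proposition 5.3.** *Let $\sigma^2\ge1$ and $L=\lfloor(1+\sigma^2/h^2)^{k/2}e^{-C_0s_k}\rfloor$, where $C_0$ is a large absolute constant. Let $x_1,\dots,x_L$ be independent $N(0,\sigma^2I_k)$ vectors. For $k\ge k_0(h)$, there is a decoder that recovers any specified one of the words $0,\pm x_1,\dots,\pm x_L$ from its sum with $hZ$, with error probability at most $k^{-8}$ on average over the $x_j$.*

*Proof.* On receiving $y$, return $0$ if $|y|^2\le k(h^2+\sigma^2/2)$. Otherwise return the nearest nonzero word. By (2), the norm test errs with exponentially small probability. Confusing a word $x$ with $-x$ requires $x^{\mathrm T}y\le0$, which is also exponentially unlikely.

The nearest word maximizes $\iota(x,y)=\log\{\phi_h(y-x)/\phi_{\sqrt{\sigma^2+h^2}}(y)\}$. For a transmitted nonzero word, $\iota$ equals $\frac k2\log(1+\sigma^2/h^2)$ plus half the difference of two $\chi_k^2$ variables. By (2), it exceeds $\log(Lk^{10})$ except with probability $k^{-9}$. A word independent of $y$ has $\mathrm E(e^\iota\mid y)=1$, so it reaches this level with probability at most $1/(Lk^{10})$. A union bound finishes the proof. ■

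### 5.2. The Lower Bound for the Subspace

*Proof of the lower bound in Theorem 2.1.* We may assume $m<d$, because replacing $m=d$ by $d-1$ shrinks the model and changes $N$ by a constant factor. Set $k=m-1$ and $q=d-k$. Then $q\ge2$ and $q\ge d/m$.

*The parametric term.* Apply Proposition 5.2 to a univariate centred normal distribution of small variance. By (3), this gives a standardized mixture of two centred normals with $\Lambda\ge\gamma$, depending only on $h$ and $\gamma$. Give this distribution independently to the first $k$ coordinates and to the coordinate along $u$, and let the rest be white noise. By convexity and (16), Proposition 5.1 applies with $\mathcal I=Cn$. Hence

$$
e(n,d,m)\ge\min\{1/10,\ c\sqrt{q/n}\}.\tag{17}
$$

This proves the theorem for bounded $m$. We now take $m$ large. The symbols $O_P$ and $o_P$ refer to $m\to\infty$, uniformly in $d$ and in the stated range of $n$.

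*The construction.* Put

$$
\eta=m^{-1/2},\qquad p=\gamma+3\kappa\eta,\qquad\sigma^2=\frac{1-2\eta}{p+\eta}=\frac1\gamma+O(\eta).
$$

Take $L$ and $x_1,\dots,x_L$ from Proposition 5.3, and set $x_0=0$. Then $L\ge Ne^{-Cs_m}$. Suppose for now that $L^{3/5}\le n\le L/4$, and let $\nu=2n/L$.

Declare each label $j\in\{1,\dots,L\}$ independently *heavy* with probability $\eta\nu$, and *light* otherwise. Draw independent standard normal variables $\xi_1,\dots,\xi_L$. The words, the types and the $\xi_j$ form the *design*. Given the design, choose a label with probability proportional to its intensity, and draw $Y$ according to the following table.

| Label $j$ | Intensity | Distribution of $Y$ |
|---|---|---|
| $0$ | $2n(1-p-\eta)$ | $N(0,1-\nu)$ |
| heavy | $1$ | $N(0,1)$ |
| light | $p\nu/(1-\eta\nu)$ | $N(\sqrt{1-\eta}\,\xi_j,\ \eta)$ |

Form the vector whose first $k$ coordinates are $x_j$, whose coordinate along $u$ is $Y$, and whose other coordinates are independent standard normals. Multiply it by an independent random sign.

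*Membership in the model.* Let $P$ be the distribution of the component in $V_u$, given the design. It has mean zero. The total intensity is $2n+O_P(\sqrt n)$. The light labels, the heavy labels and the label $0$ have total probabilities $p$, $\eta$ and $1-p-\eta$, each up to $O_P(n^{-1/2})$.

A single heavy label has probability $O_P(1/n)$, and a single light label has probability $O_P(1/L)$. By Chebyshev's inequality, the covariance $\Sigma$ of $P$ has blocks

$$
\Sigma_{11}=(1-2\eta)I+O_P(mn^{-1/2}),\qquad|\Sigma_{12}|^2=O_P(m/L),\qquad\Sigma_{22}\le1-c\nu+O_P(L^{-1/2}).
$$

Here $n$ and $L$ are exponential in $m$, and $\nu\ge L^{-2/5}$. Thus $m/L=o(\eta\nu)$, and $\Sigma\le I$ with probability tending to one.

To bound $M(P)$, first suppose that the label and sign are known. The first $k$ coordinates are then known exactly. Predict the coordinate along $u$ by its conditional mean if the label is light, and otherwise by its smoothed value divided by $1+h^2$. The mean squared error is at most $\eta+(1-p)/\kappa+O_P(n^{-1/2})$.

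Now use the decoded label and sign instead. They are wrong with probability $O_P(m^{-8})$. Since $\log L=O(m)$, we have $\max_j(|x_j|^2+\xi_j^2)=O_P(m)$, so the prediction error has fourth moment $O_P(m^2)$. By the Cauchy–Schwarz inequality, decoding adds $O_P(m^{-3})$ to the mean squared error. Therefore, with probability tending to one,

$$
\kappa\|M(P)\|\le1-p+\kappa\eta+o_P(\eta)<1-\gamma.
$$

For each such design, apply Proposition 5.2 with a sufficiently small $\theta\le1/(100n)$. By (3), our distribution is within total variation distance $1/(100n)$ of a member of $\mathcal P(d,m)$ with $V=V_u$.

*The information in the sample.* Let $\mathbb Q_u$ be the following experiment. Draw the design, and then draw a Poisson number of observations, with mean equal to the total intensity. Reveal the words and each observation's label and sign, but not the types or the $\xi_j$.

There are at least $n$ observations with probability tending to one. An estimator that succeeds with probability $0.9$ on the model, applied to the first $n$ of them, therefore succeeds with probability at least $0.89-o(1)>2/3$ under every $\mathbb Q_u$.

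Undo the signs. For each label, we then see a count and the last $q$ coordinates of that many observations. These data are independent across labels, and the distribution of the counts does not depend on $u$. We bound their contributions to $\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})$ in turn.

(a) By (16), the label $0$ contributes at most $2n\nu^2\sin^2\alpha=L\nu^3\sin^2\alpha$.

(b) A nonzero label seen once contributes nothing. After averaging over $\xi_j$, its vector is standard normal for either type.

(c) For a label seen $i\ge3$ times, reveal its type. A heavy label contributes nothing. For a light label, an orthogonal transformation of the $i$ vectors makes them independent normals of the form in (16). One has $\beta=(i-1)(1-\eta)$, and the others have $\beta=-(1-\eta)$. Their divergence is at most $(i/\eta)\sin^2\alpha$. The light intensity is at most $\nu$, so averaging over the count gives at most $C\nu^3\eta^{-1}\sin^2\alpha$ per label.

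(d) For a label seen twice, keep the type hidden. The two vectors have subdensity $b_0g_0+b_1g_u$, where $b_0=\eta\nu/(2e)$ and $b_1\le\nu^2$. Here $g_0$ is standard normal, and $g_u$ is the light density described in (c), with $i=2$. A normal integral gives

$$
\int\frac{g_ug_{u'}}{g_0}=\frac1{1-(1-\eta)^2\cos^2\alpha}.
$$

Bounding KL by the chi-squared divergence, the contribution per label is at most

$$
\frac{b_1^2}{b_0}\int\frac{(g_u-g_{u'})^2}{g_0}\le\frac{b_1^2}{b_0}\cdot\frac{2\sin^2\alpha}{\eta^2}\le C\nu^3\eta^{-3}\sin^2\alpha.
$$

Proposition 5.1 thus applies with $\mathcal I=CL\nu^3\eta^{-3}\le Cm^{3/2}n^3/L^2$, and

$$
e(n,d,m)\ge\min\left\{\frac1{10},\ cm^{-3/4}\sqrt{\frac qn}\,\frac Ln\right\}.\tag{18}
$$

*The remaining sample sizes.* At $n=\lceil L^{3/5}\rceil$, the right side of (18) is $1/10$ for large $m$. The minimax error is nonincreasing in $n$, so (18) also holds for all smaller $n$. For $n>L/4$, we have $N/n\le e^{Cs_m}$, and (17) suffices. Combining (17) and (18) with $q\ge d/m$ proves the lower bound in (5). ■

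The heavy labels matter in step (d). A light label is seen twice with probability of order $\nu^2$. Mixing these pairs with the heavy ones reduces their information to order $\nu^3$, apart from powers of $m$.

### 5.3. The Lower Bound for the Matrix

Here we use priors with matching moments, as in Lepski, Nemirovski & Spokoiny (1999).

*Proof of Theorem 2.2.* Let $Y$ equal $1/2$ with probability $t$, and $-1/2$ otherwise. With $\phi_\pm=\phi_h(\cdot\mp1/2)$, its least mean squared prediction error after smoothing is

$$
\psi(t)=t(1-t)\int\frac{\phi_+\phi_-}{t\phi_++(1-t)\phi_-}.
$$

Every even derivative of the integral is strictly positive on $(0,1)$, so the integral is not a polynomial. Since $\psi(0)=\psi(1)=0$, neither is $\psi$.

Choose an integer $i$ with $i/(2i+2)>a$. Some divided difference of $\psi$ of order $i+1$ is nonzero. Normalizing its positive and negative parts gives two priors on $[0,1]$ with the same first $i$ moments, under which the means of $\psi$ differ by some $\delta>0$.

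Put $p=3\epsilon/(\kappa\delta)$ and $\sigma^2=1/(4p)$. Take $\epsilon$ so small that $p\le1/4$ and $\kappa p<1-\gamma$. Use Proposition 5.3 with $k=d-1$, and draw $t_1,\dots,t_L$ independently from one of the two priors. Let $X=0$ with probability $1-p$. Otherwise choose $j$ uniformly, and let $X=\pm(x_j,Y)$, where the sign is random and $Y$ has parameter $t_j$.

As $d\to\infty$, the covariance is at most twice its block diagonal part, and hence at most $\{1/2+o_P(1)\}I$. Revealing the label and sign bounds $M$ from below. Decoding them, as in Section 5.2, bounds it from above. Together these give, in operator norm,

$$
M=\operatorname{diag}\Big(0,\dots,0,\ \frac pL\sum_j\psi(t_j)\Big)+o_P(1).
$$

By Proposition 5.2, we can standardize at total variation cost $o(1/n)$ while preserving this formula. Since $\psi\le1/4$, the resulting distribution belongs to $\mathcal P(d,d)$ with probability tending to one. Under the two priors, $\Lambda_{dd}$ concentrates at values that are $\kappa p\delta=3\epsilon$ apart.

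Before standardization, the two samples have the same conditional distribution given their labels, unless some label occurs at least $i+1$ times. That event has probability at most $n^{i+1}/L^i$. Now

$$
\frac{\log L}d\to\frac12\log\left(1+\frac{\kappa\delta}{12\epsilon h^2}\right).
$$

If $\epsilon$ is small and $n\le\epsilon^{-ad}$, it follows that $n^{i+1}/L^i\to0$. The priors then cannot be distinguished, whereas an estimator with error $\epsilon$ would distinguish them. ■

## 6. DISCUSSION

For standardized data and a fixed bandwidth, the rank and gap of the white noise matrix determine the minimax difficulty of finding its subspace, up to a factor subexponential in the rank. No density, smoothness or higher moment is needed. A fixed bandwidth does not remove the curse of dimensionality, but the exponential cost depends only on the number of informative directions.

Several limitations remain. The factor $\omega$ is negligible on the exponential scale but can be large in small problems, so the constants in our estimator are not practical recommendations. The bounds concern the worst case, and particular distributions can be much easier. The estimator also recovers $V$ without ranking the directions inside it.

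We have treated the mean and covariance as known. With second moments alone, the covariance cannot be estimated uniformly, as the mixtures in Proposition 5.2 show. It would be useful to know whether (5) survives estimated standardization under a mild tail condition.

When $m=d$, the method takes $O(nKd+nd^2+d^3)$ operations, which is polynomial in the required sample size. When $m<d$, it searches over frames. The statistical query bounds of Diakonikolas, Kane & Stewart (2017) suggest that efficient methods need more observations when $m$ is much smaller than $d$.

Finally, Lindsay & Yao (2012) constructed lack of fit matrices for independence, Markov dependence and spherical symmetry. We have not determined the sample sizes that those diagnostics require.
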